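# A universal screening rule for targeting and selection with many alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

In targeting and selection (T&S), simulation is used to find an alternative whose mean is close to a given target. We study the Bayes-optimal policy when there is an unlimited supply of i.i.d. alternatives, each simulation run has a small cost, and the loss is a power of the distance to the target, with finite prior mean. The output may follow any one-parameter natural exponential family that is lattice or has a density. The prior must have a continuous positive density near the target. Let $N$ be the expected total number of runs. As the cost vanishes, every optimal policy screens alternatives with sample sizes $1\ll n\ll N$ by a repeated $z$-test whose critical value tends to $2.1241\ldots$, whatever the output family, prior and loss exponent. Every optimal policy tries $N^{\gamma+o(1)}$ alternatives on average, where $\gamma=0.5939\ldots$ is also universal. To first order, the optimal risk depends on the output family and prior only through the output variance at the target.

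## 1 Introduction

Calibrating a stochastic simulator means finding a setting whose mean output matches a known value. Ryzhov (2018) formalized this task as targeting and selection (T&S), with further applications to quality control, polling and match-making. Since the Bayesian objective is intractable, that paper studies heuristics. It shows that the knowledge gradient policy can be inconsistent, and proposes the local time method (LTM), which is consistent for a fixed, finite set of alternatives.

In calibration, however, new candidate settings are often much cheaper to generate than to evaluate. The decision-maker must then decide when to give up on a candidate, and how many candidates to try. One would expect both answers to depend on the prior, the loss and the price of simulation. We show that, when candidates are unlimited and simulation is cheap, they are governed by two absolute constants.

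The first constant is the unique positive root $a=2.1241\ldots$ of

$$
(a^2-1)\int_0^a e^{s^2/2}\,ds=a\,e^{a^2/2}.\tag{1}
$$

Except at the very beginning and near the end of its evaluation, a candidate should be dropped when its sample mean is about $a$ standard errors from the target. The Bayes rule thus becomes a repeated significance test at the nominal level 3.4%. The second constant, $\gamma=0.5939\ldots$, is determined by $a$. With $N$ runs on average, the optimal policy tries $N^{\gamma+o(1)}$ candidates, although order $\sqrt N$ candidates would already contain one within $N^{-1/2}$ of the target.

The closest earlier work is by Schmit et al. (2019), who search an unlimited supply of experiments for one whose effect exceeds a threshold. They reduce the problem to optimal stopping for a single experiment and compute the rejection boundary numerically. They also observe that a significance test with a hand-chosen level performs well. Our Proposition 2.1 is a version of their reduction, which also appears for two-point priors in Lai et al. (2011) and Chandrasekaran & Karp (2014). For infinitely many arms, Carpentier & Valko (2015) obtain minimax rates of simple regret, using order $\sqrt N$ arms in the case analogous to ours, and Gong & Sellke (2023) obtain optimal failure exponents. Garivier et al. (2017) identify the closest of finitely many arms to a threshold at fixed confidence. None of these works determines the limiting form of the optimal boundary for a continuous prior.

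Our methods draw on two other literatures. Small-cost diffusion limits go back to Chernoff (1961), and were brought to simulation selection by Chick & Gans (2009) and Chick & Frazier (2012). Square-root boundaries are optimal in certain exactly scale-invariant stopping problems (Shepp, 1969). In particular, Lerche (1986) shows that a repeated significance test is Bayes when the sampling cost is proportional to the squared drift, with a level that depends on that cost. Here the cost is constant and the level does not depend on it. Exit exponents for square-root boundaries are due to Breiman (1967). From the theory of nonlinear heat equations we borrow the weighted energy of Escobedo & Kavian (1987), and the use of such an energy to classify solutions defined for all time (Giga & Kohn, 1985).

Our contributions hold under Assumption 2.1, in the limit of vanishing sampling cost. 1) We find the limiting value function explicitly, and prove that every optimal policy uses the threshold $a$ at sample sizes $1\ll n\ll N$ (Theorem 4.1). 2) We prove that every optimal policy tries $N^{\gamma+o(1)}$ alternatives on average (Theorem 4.2). 3) We obtain the optimal risk to first order, with a constant that is characterized implicitly and does not depend on the prior (Theorem 4.3). 4) We transfer these results to a budget that is imposed in expectation (Corollary 4.1). For a budget that must hold on every sample path, we obtain only a lower bound. The first two results concern exactly optimal policies, and we do not claim them for policies that are merely close to optimal.

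Section 2 gives the model and its reduction to one alternative. Section 3 solves a limiting problem in continuous time. Section 4 proves the main results, and Section 5 lists open questions. A normal approximation lemma is proved in the Appendix.

## 2 Targeting and selection with many alternatives

Section 2.1 states the model. Section 2.2 expresses the optimal policy through the value of a single alternative.

### 2.1 Learning model

The alternatives are labelled $x=1,2,\ldots$, and new ones are tried in that order. Given $\theta_x$, the outputs of alternative $x$ are i.i.d. with law

$$
F_{\theta_x}(dw)=e^{\theta_xw-\Lambda(\theta_x)}F_0(dw)
$$

and mean $\mu_x=\Lambda'(\theta_x)$. The parameter ranges over an open interval containing $0$. The law $F_0$ has mean $c$, the target, and variance $\lambda^2>0$. Different alternatives are independent, and the $\theta_x$ have a common prior $\Pi$. Fix a loss exponent $p>0$.

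**Assumption 2.1.** *The law $F_0$ is lattice or absolutely continuous. The prior has a continuous positive density $q$ in a neighbourhood of $0$, and $\mathbb E|\mu_x-c|^p<\infty$.*

This assumption is in force throughout. It covers normal output with a common normal prior, as well as Bernoulli, Poisson and exponential output.

A policy simulates one alternative at a time, may randomize, and may return to earlier alternatives. After $\tau$ runs it stops and selects an alternative $\hat x$ that it has simulated. Each run costs $\kappa>0$, and the optimal risk is

$$
R=R(\kappa)=\inf\ \mathbb E\left[|\mu_{\hat x}-c|^p+\kappa\tau\right].\tag{2}
$$

The quadratic loss of Ryzhov (2018) is the case $p=2$. For a given policy, let $N=\mathbb E\tau$, and let $M$ be the number of alternatives tried.

The *age* $n$ of an alternative is its sample size. If $Y_n$ is its sample mean, its *score* is

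$$
Z_n=\sqrt n\,(Y_n-c)/\lambda .
$$

After an affine change of units, we take $c=0$ and $\lambda=1$ in all proofs. The posterior given $Z_n=z$ is then proportional to $e^{\theta z\sqrt n-n\Lambda(\theta)}\Pi(d\theta)$. Let $L_n(z)$ be the total mass of this measure. At age $n$, the variable $z$ ranges over values with $L_n(z)<\infty$, and in the lattice case it is confined to the lattice of $Z_n$. Define

$$
\rho_n(z)=\mathbb E\left[|\mu|^p\mid Z_n=z\right],\qquad P_n\chi(z)=\mathbb E\left[\chi(Z_{n+1})\mid Z_n=z\right].
$$

Fix $I=[-\delta_0,\delta_0]$, inside the parameter interval, so small that $\frac12\le\Lambda''\le2$ on $I$ and $\max_Iq\le2\min_Iq$. Then

$$
\theta^2/4\le\Lambda(\theta)\le\theta^2,\qquad |\theta|/2\le|\Lambda'(\theta)|\le2|\theta|\qquad(\theta\in I).
$$

Constants may depend on $F_0$, $\Pi$ and $p$, but never on $\kappa$ or on the policy. The symbol $\xi$ denotes a standard normal variable.

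The LTM does not adapt to this setting. In the normal model its index is at most $\sigma\sqrt{2/\pi}$, where $\sigma$ is the posterior standard deviation, while untried alternatives have a fixed positive index. With an unlimited supply, the LTM therefore gives each alternative a bounded number of runs, and its expected loss does not tend to zero.

### 2.2 Reduction to a single alternative

For $r\ge0$, consider the stopping problem

$$
V^r_n(z)=\sup_{\nu\ge n}\mathbb E\left[\frac{(r-\rho_\nu(Z_\nu))^+}{\kappa}-(\nu-n)\,\Big|\,Z_n=z\right].
$$

The reward is bounded and each step costs one unit. By standard theory (Chow et al., 1971),

$$
V_n^r=\max\left\{(r-\rho_n)^+/\kappa,\ P_nV^r_{n+1}-1\right\},\qquad 0\le V_n^r\le r/\kappa.\tag{3}
$$

The first age $\nu^*$ at which the maximum is attained by its first term is optimal and has finite mean.

**Proposition 2.1.** *The risk $R$ is the unique $r$ such that $\mathbb EV_1^r(Z_1)=1$. Write $V=V^R$. It is optimal to simulate a new alternative until age $\nu^*$, select it if $\rho_{\nu^*}<R$, and otherwise start again. Every optimal policy has the following properties almost surely.*

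*(i) It never simulates an alternative whose age and score satisfy $P_nV_{n+1}(z)-1<V_n(z)$.*

*(ii) When it stops, the selected alternative has $\rho\le R$, and every other alternative tried has $V=0$.*

**Proof:** The map $r\mapsto\mathbb EV_1^r(Z_1)$ is continuous, convex, zero at $r=0$, and unbounded. So it equals $1$ at exactly one $r$.

Take any policy with $\mathbb E\tau<\infty$. After $k$ runs, let $X_k$ be the sum of the current values $V^r$ of all alternatives tried, minus $k$. By (3) and the choice of $r$, this is a supermartingale with bounded increments and $X_0=0$. Evaluating $\rho$ and $V^r$ at the selected alternative, we have

$$
r-\rho\le\kappa V^r\le\kappa(X_\tau+\tau).\tag{4}
$$

Hence the risk $\mathbb E[\rho+\kappa\tau]$ is at least $r-\kappa\mathbb EX_\tau\ge r$.

Under the stated policy, each trial satisfies $\mathbb E(r-\rho_{\nu^*})^+=\kappa\mathbb E\nu^*>0$. The number of trials is therefore geometric, and Wald's identity shows that the risk equals $r$. For any optimal policy, (4) must hold with equality and the stopped supermartingale must be a martingale. These facts give (ii) and (i). □

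## 3 The limiting problem

The number $V_n(z)$ measures, in simulation runs, how much more an alternative is worth than an untried one. We will show that $V_n/n$ has a limit. Section 3.1 gives the approximation that leads to the limiting equation, and Sections 3.2–3.3 solve that equation.

### 3.1 Brownian approximation

On the time scale $t=\log n$, the score behaves like a diffusion with generator $\mathcal G$. Dividing the value by $n$ adds a zeroth-order term. We therefore set

$$
\mathcal G\chi=\tfrac12\chi''+\tfrac12z\chi',\qquad \mathcal A\chi=\mathcal G\chi+\chi .
$$

**Lemma 3.1.** *As $n\to\infty$, statements (a)–(c) hold uniformly for bounded $z$.*

*(a) $L_n(z)\sim q(0)\sqrt{2\pi/n}\,e^{z^2/2}$ and $n^{p/2}\rho_n(z)-\mathbb E|z+\xi|^p\to0$.*

*(b) If $m/n\to r>1$, the total variation distance between the law of $Z_m$ given $Z_n=z$ and $\mathcal N(\sqrt r z,r-1)$ tends to zero. In the lattice case, the normal variable is rounded to the lattice of $Z_m$.*

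*(c) If $\chi$ is $C^3$ with compact support, then $n(P_n\chi-\chi)-\mathcal G\chi\to0$.*

*(d) For fixed $0<b<b'$, we have $\sup_{|z|\ge b'}P(|Z_{n+1}|\le b\mid Z_n=z)=o(1/n)$.*

The proof is in the Appendix (Section 6).

### 3.2 The stationary solution

Let $D(z)=e^{-z^2/2}\int_0^ze^{s^2/2}ds$, a rescaling of Dawson's integral, and let $H=D'=1-zD$. Differentiation gives

$$
\mathcal AH=0,\qquad H'=(z^2-1)D-z.
$$

Clearly $H'<0$ on $(0,1]$. For $z>1$, the sign of $H'$ is that of

$$
\int_0^ze^{s^2/2}ds-\frac{ze^{z^2/2}}{z^2-1}.
$$

This function has derivative $2e^{z^2/2}/(z^2-1)^2$, and increases from $-\infty$ to $\infty$. Thus $H'$ has exactly one positive zero, namely the root $a$ of (1), and $H(a)=-1/(a^2-1)$. Define

$$
u^*(z)=\begin{cases}a^2-(a^2-1)\,zD(z),&|z|\le a,\\0,&|z|>a.\end{cases}\tag{5}
$$

On $[-a,a]$ we have $u^*=1+(a^2-1)H$. So $u^*$ is even and $C^1$, and it decreases strictly from $a^2$ to $0$ on $[0,a]$.

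**Proposition 3.1.** *Let $u\ge0$ be a nonzero, compactly supported $C^1$ function with $\mathcal Au=1$ on $\{u>0\}$. Then $u=u^*$.*

**Proof:** Let $(z_1,z_2)$ be a component of $\{u>0\}$. Both $u$ and $u'$ vanish at its endpoints. Inside it,

$$
\left(zu'+(z^2-1)u\right)'=2z\,\mathcal Au=2z.
$$

Integration gives $z_1^2=z_2^2$. Hence every component is symmetric about zero, and there is only one.

The functions $u(z)$ and $u(-z)$ solve the same equation with the same initial data at $z_2$, so $u$ is even. Thus $u-1$ is a multiple of $H$ on the component. The multiple is nonzero because $u(z_2)=0$. Now $u'(z_2)=0$ forces $z_2=a$, and $u(a)=0$ determines the multiple. □

### 3.3 Uniqueness among time-dependent solutions

The next result is the source of universality. It has no initial or terminal condition, so neither the prior nor the loss can enter it.

**Proposition 3.2.** *Let $u(t,z)\ge0$ be bounded and continuous on $\mathbb R^2$. Suppose that $u$ vanishes for $|z|\ge\bar z$, that $\max_zu(t,z)\ge1$ for every $t$, and that*

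$$
1_{\{u>0\}}\le\partial_tu+\mathcal Au\le1\tag{6}
$$

*in the sense of distributions. Then $u(t,z)=u^*(z)$ for all $t,z$.*

**Proof:** Put $\zeta=\partial_tu+\mathcal Au$. We use interior regularity for linear parabolic equations with smooth coefficients (Ladyženskaja et al., 1968, Ch. IV). If a solution and its right-hand side are bounded, then $\partial_tu$ and $\partial_z^2u$ are locally integrable to every finite power, and $u$ and $\partial_zu$ are locally Hölder continuous. The local norms are controlled by the two bounds, so here they are uniform under shifts in $t$.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(e^{z^2/2}dz)$, and define

$$
\mathcal E(t)=\int\left(\tfrac14(\partial_zu)^2-\tfrac12u^2+u\right)e^{z^2/2}dz .
$$

This function is bounded and locally absolutely continuous. Integration by parts gives

$$
\mathcal E'(t)=\langle1-\mathcal Au,\partial_tu\rangle=\|\partial_tu\|^2+\langle1-\zeta,\partial_tu\rangle=\|\partial_tu\|^2 .
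$$

The last step holds because $\zeta=1$ on $\{u>0\}$, while $\partial_tu=0$ almost everywhere on $\{u=0\}$. In particular, $\int\|\partial_tu\|^2dt<\infty$.

Let $t_j\to\infty$ or $t_j\to-\infty$. Along a subsequence, $u(t_j+\cdot,\cdot)$ and its $z$-derivative converge locally uniformly. The limit does not depend on $t$, since the integral above is finite. It has maximum at least $1$, and solves $\mathcal Au=1$ where it is positive. By Proposition 3.1, it is $u^*$.

The nondecreasing function $\mathcal E$ thus has the same limit at both ends of the real line. Hence $\partial_tu=0$, and $u=u^*$. □

## 4 Asymptotic behaviour of optimal policies

Section 4.1 establishes the bounds needed to apply Proposition 3.2. They come from the equation $\mathbb EV_1(Z_1)=1$, which says that trying a new alternative exactly breaks even. Values that were too large at some age would make new alternatives profitable, and values that were too small would make them unprofitable. The main theorems follow in Sections 4.2–4.4.

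### 4.1 Bounds on the value function

**Lemma 4.1.** *There is a constant $C_1$ with the following property. For every $\bar z$ there is $n_0$ such that, for $n\ge n_0$ and $|z_0|\le\bar z$,*

$$
\inf_{|z-z_0|\le1/16}V_n(z)\le C_1n .
$$

It matters below that $C_1$ does not depend on $\bar z$.

**Proof:** Put $y=z_0/\sqrt n$ and $b_k=21n^{1/4}k^{-3/4}$. Let $\nu$ be the first age $k<n$ with $|Y_k-y|>b_k$, or $n$ if there is none. Let $E$ be the event that $\nu=n$ and $|Z_n-z_0|\le1/16$. The process $V_k(Z_k)-k$ is a supermartingale with mean zero at $k=1$. Therefore

$$
P(E)\inf_{|z-z_0|\le1/16}V_n(z)\le\mathbb EV_\nu(Z_\nu)\le\mathbb E\nu .
$$

We show that $P(E)\ge1/(C\sqrt n)$ and $\mathbb E\nu\le C\sqrt n$, with $C$ independent of $\bar z$. Fix $d>0$ with $[-d,d]\subset\Lambda'(I)$, and take $n$ so large that $|y|+n^{-1/2}\le d/4$. The prior density of $\mu$ is bounded above and away from zero on $[-d,d]$.

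Condition on a mean with $|\mu-y|\le n^{-1/2}$. If $\nu<n$, then $k|Y_k-\mu|>20(nk)^{1/4}$ for some $k<n$. By the Hájek–Rényi inequality, this has probability at most

$$
\sum_{k<n}\frac{2}{400\sqrt{nk}}\le0.01 .
$$

By the Berry–Esseen theorem, $|Z_n-z_0|\le1/16$ has conditional probability at least $P(|\xi+1|\le1/16)-o(1)$, which exceeds $0.02$ for large $n$. Integrating over these means gives the bound on $P(E)$.

Next, we claim that $P(|Y_k-y|\le b)\le Cb$ whenever $b\ge k^{-1/2}$. We may assume $b\le d/4$. Means within $2b$ of $y$ have prior mass at most $Cb$. For the other means in $[-d,d]$, Chebyshev's inequality bounds the conditional probability by $8/(k(\mu-y)^2)$, which integrates to at most $C/(kb)\le Cb$. For $|\mu|>d$, the stochastic monotonicity of $F_\theta$ gives the bound $8/(kd^2)\le Cb$. This proves the claim, and so $\mathbb E\nu\le1+C\sum_{k<n}b_k=O(\sqrt n)$. □

We now identify the age at which selection becomes possible. Define

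$$
\varepsilon=R^{1/p},\qquad\omega=2\cdot4^{1/p}\varepsilon,\qquad T=\left\lfloor1/(16\omega^2)\right\rfloor .
$$

**Lemma 4.2.** *As $\kappa\to0$, we have $T\to\infty$. There is a constant $C_2$ such that, for small $\kappa$:*

*(a) $\rho_n(z)>R$ for all $n\le T$ and all $z$;*

*(b) $T\le N\le R/\kappa\le C_2T$ for every optimal policy;*

*(c) $V_T(z)\le8C_2Te^{-|z|/5}$ for all $z$.*

**Proof:** Take $n=\lceil C(1+\varepsilon^{-2})\rceil$ with $C$ large. By Lemma 3.1(a), $\rho_n\le R/2$ on $|z|\le1/16$, so $V_n\ge R/(2\kappa)$ there. Lemma 4.1 gives $R/\kappa\le C'(1+R^{-2/p})$. Hence $R\to0$, $T\to\infty$ and $R/\kappa\le C_2T$.

For (a), suppose that $n\le T$ and $\rho_n(z)\le R$. By Markov's inequality, the set $\{|\theta|\le\omega\}$ has posterior mass at least $3/4$. Compare it with $\{\omega<|\theta|\le2\omega\}$. The integral of $e^{\theta z\sqrt n}$ over the second set is at least its integral over the first. Also, $0\le n\Lambda\le1/4$ on both sets, and $q$ varies by a factor of at most $2$. The second set thus has posterior mass at least $\frac12e^{-1/4}\cdot\frac34>\frac14$, a contradiction.

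By (a) and Proposition 2.1(ii), every optimal policy has $\tau>T$. Also $\kappa N\le R$. This proves (b).

For (c), Jensen's inequality gives

$$
V_T(z)\le\kappa^{-1}\mathbb E\left[(R-|\mu|^p)^+\mid Z_T=z\right]\le C_2T\,P(|\theta|\le\omega\mid Z_T=z).
$$

If $z\ge0$, comparison with the posterior mass of $[2\omega,3\omega]$ bounds the last probability by $4e^{9/16}e^{-\omega\sqrt Tz}$. The case $z<0$ is symmetric, and $\omega\sqrt T\to1/4$. □

By part (a), the loss disappears from (3) up to age $T$:

$$
V_n=(P_nV_{n+1}-1)^+,\qquad n\le T.\tag{7}
$$

Thus $P_nV_{n+1}-V_n$ lies in $[0,1]$ and equals $1$ where $V_n>0$. Summing over ages gives, for $n<m\le T$,

$$
\sum_{k=n}^{m-1}P\left(V_k(Z_k)>0\mid Z_n=z\right)\le\mathbb E\left[V_m(Z_m)\mid Z_n=z\right]-V_n(z)\le m-n.\tag{8}
$$

Since $\sup V_1\ge1$, induction in (7) also gives

$$
\sup_zV_n(z)\ge n,\qquad n\le T.\tag{9}
$$

The next lemma shows that, beyond a band of scores on which the value is small, it is exactly zero.

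**Lemma 4.3.** *Fix $K>0$ and $0<b/2\le b_1<b_2<b$, and let $g(z)=\frac{b^2}{8}\left[(1-z^2/b^2)^+\right]^4$. There is $n_0$ with the following property. Suppose that $n\ge n_0$, $2n\le m\le T$, and*

*(i) $V_k\le Kk$ everywhere, for $n<k\le m$;*

*(ii) $V_k\le kg$ on $b_1\le|z|\le b_2$, for $n<k\le m$;*

*(iii) $V_m\le m/10$ on $|z|\ge b_1$.*

*Then $P_nV_{n+1}\le3/4$, and hence $V_n=0$, on $|z|\ge b$.*

**Proof:** The function $g$ is $C^3$. For $w=|z|/b\in[\frac12,1]$,

$$
\mathcal Ag=3w^2(1-w^2)^2-\tfrac12(1-w^2)^3+\tfrac{b^2}8(1-w^2)^3(1-5w^2)\le\tfrac49 .
$$

Let $U_k=kg+Kk1_{\{|z|<b_1\}}$. For all large $k$,

$$
P_kU_{k+1}\le kg+\tfrac34\qquad\text{on }|z|\ge b_2.\tag{10}
$$

Indeed, the indicator contributes $o(1)$ by Lemma 3.1(d). The difference $(k+1)P_kg-kg$ is $\mathcal Ag+o(1)$ on $|z|\le2b$ by Lemma 3.1(c), and is $o(1)$ on $|z|\ge2b$ by Lemma 3.1(d).

Put $s_k=(m/10-(m-k)/4)^+$. We show by backward induction that $V_k\le U_k+s_k$ for $n<k\le m$. This holds at $k=m$ by (i) and (iii). At smaller ages it holds on $|z|\le b_2$ by (i) and (ii). On $|z|\ge b_2$, (7) and (10) give

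$$
V_k\le\left(kg+s_{k+1}-\tfrac14\right)^+\le kg+s_k.
$$

Finally, $s_{n+1}=0$ when $n\ge5$, so (10) at $k=n$ proves the claim. □

**Proposition 4.1.** *There are constants $K,\bar z,n_1$ such that, for small $\kappa$ and $n_1\le n\le T/2$, we have $V_n\le Kn$ everywhere and $V_n=0$ on $|z|\ge\bar z$.*

**Proof:** Let $K=\max\{4,4C_1,2C_2\}$. In Lemma 4.3, take $b=\bar z$, $b_1=\bar z/2$ and $b_2=3\bar z/4$. Choose $\bar z$ so large that $g\ge K$ on $|z|\le b_2$ and $8C_2e^{-\bar z/10}\le1/10$. Then choose $n_1$ large.

The bound $V_n\le Kn$ holds for $T/2\le n\le T$, because $V_n\le R/\kappa$. Proceed by backward induction. Let $n_1\le n\le T/2$, and assume the bound for all ages in $(n,T]$. Lemma 4.2(c) and Lemma 4.3, with $m=T$, show that $V_n=0$ on $|z|\ge\bar z$.

Suppose that $V_n(z_0)>Kn$, so that $|z_0|<\bar z$. Let $|z-z_0|\le1/16$. By Lemma 3.1(b), the laws of $Z_{2n}$ given $Z_n=z$ and given $Z_n=z_0$ are within $1/8$ in total variation. Since $0\le V_{2n}\le2Kn$, two applications of (8) give

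$$
V_n(z)\ge V_n(z_0)-\tfrac14Kn-n>\tfrac12Kn\ge2C_1n .
$$

This contradicts Lemma 4.1 and completes the induction. □

### 4.2 The screening threshold

**Theorem 4.1.** *Under Assumption 2.1, for every $\eta\in(0,a)$ there is $B<\infty$ with the following property. Let $\kappa$ be sufficiently small, take any optimal policy for (2), and let $B\le n\le N/B$. Then*

$$
\sup_z\left|\frac{V_n(z)}n-u^*(z)\right|\le\eta ,
$$

*and $V_n>0$ on $|z|\le a-\eta$. Almost surely, an alternative of age $n$ is simulated again if $|Z_n|\le a-\eta$, and is never simulated again or selected if $|Z_n|\ge a+\eta$.*

**Proof:** By Lemma 4.2(b), it suffices to prove the conclusions for large $j$ along any sequence with $\kappa_j\to0$, $n_j\to\infty$ and $n_j/T_j\to0$. For the cost $\kappa_j$, define

$$
u_j(t,z)=V_k(z)/k\qquad\text{at }t=\log(k/n_j).
$$

The domains of these functions become dense in $\mathbb R^2$. On each bounded range of $t$, they are eventually bounded by $K$ and vanish for $|z|\ge\bar z$.

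They are also asymptotically equicontinuous. To see this, take ages $k\le k'$ of order $n_j$ with $k'/k\to1$, and bounded scores with $z-z'\to0$. Fix $r>1$ and put $m=\lceil rk\rceil$. By (8) and Lemma 3.1(b),

$$
|V_k(z)-V_{k'}(z')|\le(m-k)+o(m).
$$

Since $r$ is arbitrary, the left side is $o(k)$. By the Arzelà–Ascoli argument, every subsequence of $(u_j)$ has a further subsequence that converges locally uniformly to a continuous function $u$. By (9), $\max_zu(t,z)\ge1$ for every $t$.

Define $Q_h\chi(z)=e^h\,\mathbb E\chi(e^{h/2}z+\sqrt{e^h-1}\,\xi)$. Divide (8) by $n$, and let $n/n_j\to e^t$ and $m/n\to e^h$. Lemma 3.1(b) and Fatou's lemma give

$$
\int_0^hQ_s1_{\{u(t+s,\cdot)>0\}}\,ds\le Q_hu(t+h,\cdot)-u(t,\cdot)\le e^h-1 .
$$

Divide by $h$, integrate against a nonnegative smooth test function, and let $h\to0$. In the middle term, move $Q_h$ and the time shift onto the test function. Taylor expansion then shows that this term converges to $\partial_tu+\mathcal Au$ as a distribution. The left term is nonnegative and tends to $1$ at each point of the open set $\{u>0\}$. Hence (6) holds, and $u=u^*$ by Proposition 3.2.

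It follows that $V_k/k-u^*\to0$, uniformly in $z$ and in $n_j\le k\le2n_j$. In particular, $V_{n_j}>0$ on $|z|\le a-\eta$ for large $j$. No alternative of age $n_j$ can be selected, by Lemma 4.2(a). So Proposition 2.1(ii) requires an alternative with such a score to be simulated again.

Finally, apply Lemma 4.3 with $b=a+\eta$, $b_1=a+\eta/3$, $b_2=a+2\eta/3$ and $m=2n_j$. Its hypotheses hold for large $j$, because $u^*=0$ on $|z|\ge a$. Thus $P_{n_j}V_{n_j+1}-1<0$ on $|z|\ge a+\eta$, and Proposition 2.1(i) forbids another run. □

Formula (5) also prices the information already collected. In the limit, an alternative whose sample mean is exactly on target is worth $a^2\approx4.51$ times the number of runs invested in it.

### 4.3 The number of alternatives

For $\frac12<\alpha\le1$, the even solution of $\mathcal G\psi=-\alpha\psi$ with $\psi(0)=1$ is

$$
\psi_\alpha(z)=e^{-z^2/2}\,{}_1F_1\left(\tfrac12-\alpha;\tfrac12;\tfrac{z^2}2\right).
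$$

All terms of this hypergeometric series after the first are negative. So $\psi_\alpha$ has exactly one positive zero $\beta(\alpha)$, which is simple, and $\psi_\alpha$ is negative beyond it. The function $\beta$ is continuous, is strictly decreasing by Sturm comparison, and tends to infinity as $\alpha\downarrow\frac12$. Since $\psi_1=H$ and $H(a)<0$, we have $\beta(1)<a$. There is therefore a unique $\gamma\in(\frac12,1)$ with

$$
{}_1F_1\left(\tfrac12-\gamma;\tfrac12;\tfrac{a^2}2\right)=0.
$$

Summing the series gives $\gamma=0.5939\ldots$.

**Theorem 4.2.** *Under Assumption 2.1, $\mathbb EM=N^{\gamma+o(1)}$ as $\kappa\to0$, uniformly over optimal policies for (2).*

**Proof:** Generate an infinite output sequence for each alternative in advance. The event $\{M\ge x\}$ is independent of the sequence of alternative $x$. Hence, for any property $E$ of a sequence, the expected number of alternatives tried that have the property is $P(E)\,\mathbb EM$.

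In each half of the proof, $n_2$ is a large constant and $m=\lfloor\delta T\rfloor$ for a small constant $\delta>0$. They are chosen so that Theorem 4.1 applies on $[n_2,m]$ with the required accuracy. For a compactly supported $C^3$ function $\chi$, Lemma 3.1(c) gives

$$
(n+1)^\alpha P_n\chi-n^\alpha\chi=n^{\alpha-1}\left(\mathcal G\chi+\alpha\chi+o(1)\right),\tag{11}
$$

uniformly for bounded $z$.

*Lower bound.* Fix $\alpha\in(\frac12,\gamma)$ and $b\in(a,\beta(\alpha))$. Put $d=\frac12\min_{[-b,b]}\psi_\alpha$, and choose $\chi\ge0$ equal to $\psi_\alpha-d$ on $[-b,b]$. On that interval, $\chi\ge d$ and $\mathcal G\chi+\alpha\chi=-\alpha d$. By (11), the process $n^\alpha\chi(Z_n)$, started at $n_2$ and stopped on leaving $(-b,b)$, is a nonnegative supermartingale. The event

$$
E=\{|Z_n|<b\text{ for all }n_2\le n\le m\}
$$

therefore has probability at most $Cm^{-\alpha}$. The selected alternative has age greater than $T$, so it has property $E$ by Theorem 4.1. Thus $\mathbb EM\ge m^\alpha/C$.

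*Upper bound.* Fix $\alpha\in(\gamma,1)$ so close to $\gamma$ that $u^*(\beta(\alpha))<1/4$, and fix $b\in(\beta(\alpha),a)$. Let $\sigma$ be the first age with $V_n(Z_n)=0$. By (7), $V_n(Z_n)-n$ is a martingale with mean zero up to age $\sigma\wedge n_2$. Hence

$$
\mathbb E\left[V_{n_2}(Z_{n_2});\sigma>n_2\right]=\mathbb E[\sigma\wedge n_2]\ge\max\{1,\ n_2P(\sigma>n_2)\}.
$$

By Theorem 4.1, $V_{n_2}\le n_2/2$ on $|z|>\beta(\alpha)$. Such scores account for at most half of the left side. Since $V_{n_2}\le Kn_2$, it follows that

$$
P\left(\sigma>n_2,\ |Z_{n_2}|\le\beta(\alpha)\right)\ge\frac1{2Kn_2}.\tag{12}
$$

Now put $d=-\psi_\alpha(b)/2>0$. Choose $\chi$ equal to $\psi_\alpha+d$ on $[-b,b]$ and nonpositive elsewhere. On $[-b,b]$ we have $\mathcal G\chi+\alpha\chi=\alpha d$. By (11), the process $n^\alpha\chi(Z_n)$, stopped on leaving $(-b,b)$, is a submartingale that is nonpositive on exit. If $|Z_{n_2}|\le\beta(\alpha)$, its initial value is at least $d$. The score then stays in $(-b,b)$ up to age $m$ with conditional probability at least $m^{-\alpha}/C$.

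Theorem 4.1 and (12) now give $P(\sigma>m)\ge m^{-\alpha}/C'$. Every alternative tried that has $\sigma>m$ receives at least $m$ runs, by Proposition 2.1(ii) and Lemma 4.2(a). Hence $N\ge m^{1-\alpha}\,\mathbb EM/C'$.

In both halves $m$ is of order $N$. Letting $\alpha\to\gamma$ completes the proof. □

Under the policy of Proposition 2.1, $M$ is geometric. For any fixed $\delta>0$ and small $\kappa$, a finite pool of $N^{\gamma+\delta}$ alternatives is therefore exhausted with probability at most $\exp(-N^{\delta/2})$.

The proof also shows how aggressive optimal screening is. Given $\mu=c$, the event $E$ has probability $\mathbb E[1_E/L_m(Z_m)]\le C\sqrt m\,P(E)$. So an alternative that matches the target exactly is selected, once tried, with probability at most $N^{1/2-\gamma+o(1)}$, which tends to zero. This is a quantitative analogue of the "paradox of power" observed numerically by Schmit et al. (2019).

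### 4.4 The optimal risk

Let $W$ be a Wiener process. For $s>0$, define $\bar Z_t=\sqrt t\,W_{1/s-1/t}$ for $t\ge s$, and let $\bar\rho_t(z)=t^{-p/2}\mathbb E|z+\xi|^p$. For $b>0$, set

$$
v(b,s)=\sup_{\sigma\ge s}\mathbb E\left[b\left(1-\bar\rho_\sigma(\bar Z_\sigma)\right)^+-(\sigma-s)\right],
$$

where $\sigma$ ranges over stopping times. The function $v$ depends on the model only through $p$.

**Theorem 4.3.** *There is a unique $b_p\in(0,\infty)$ such that $v(b_p,s)/s\to a^2$ as $s\to0$. Under Assumption 2.1, as $\kappa\to0$,*

$$
R(\kappa)\sim\left(b_p\lambda^2\kappa\right)^{p/(p+2)},
$$

*and every optimal policy has $\kappa N\sim\frac p{p+2}R(\kappa)$.*

**Proof:** If $b'>b$, then $v(b',s)\ge(b'/b)\,v(b,s)$. So at most one $b$ has the stated property.

By Lemma 4.2(b), the number $b(\kappa)=\varepsilon^2R/\kappa$ stays in a compact subset of $(0,\infty)$. Take a sequence $\kappa\to0$ along which $b(\kappa)\to b$. Fix $s>0$, let $n=\lceil s/\varepsilon^2\rceil$, and take scores $z\to0$. We claim that

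$$
\varepsilon^2V_n(z)=\sup_{\nu\ge n}\mathbb E\left[b(\kappa)\left(1-\varepsilon^{-p}\rho_\nu(Z_\nu)\right)^+-\varepsilon^2(\nu-n)\,\Big|\,Z_n=z\right]\longrightarrow v(b,s).
$$

In both problems the reward is a submartingale bounded by $b+o(1)$. A rule with nonnegative value thus has expected duration at most $b+o(1)$, with each run counted as time $\varepsilon^2$. Truncating the duration at $J$ loses at most $b^2/J+o(1)$. Rounding it up to a grid of mesh $\delta$ loses at most $\delta+o(1)$.

The restricted problems have a fixed, finite number of stages. Their rewards converge locally uniformly by Lemma 3.1(a). Their transition laws converge to those of $\bar Z$ by Lemma 3.1(b). Backward induction shows that their values converge. Letting $J\to\infty$ and $\delta\to0$ proves the claim.

Theorem 4.1 now gives $v(b,s)/s\to u^*(0)=a^2$ as $s\to0$. Hence $b_p$ exists and is the only limit point of $b(\kappa)=R^{1+2/p}/\kappa$. Restoring the units gives the formula for $R$.

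Finally, an optimal policy for $\kappa$ is feasible for any other cost $\kappa'$, so

$$
R(\kappa')\le R(\kappa)+(\kappa'-\kappa)N.\tag{13}
$$

Take $\kappa'=(1\pm\delta)\kappa$, and let first $\kappa$ and then $\delta$ tend to zero. This gives $\kappa N/R\to p/(p+2)$. □

**Corollary 4.1.** *Under Assumption 2.1, let $\mathcal L(N)$ be the infimum of $\mathbb E|\mu_{\hat x}-c|^p$ over policies with $\mathbb E\tau\le N$. As $N\to\infty$,*

$$
\mathcal L(N)\sim\frac2{p+2}\left(\frac{p\,b_p\lambda^2}{(p+2)N}\right)^{p/2}.
$$

*Any policy attaining the infimum has $\mathbb E\tau=N$ and is optimal in (2) for a cost $\kappa(N)\to0$. Thus Theorems 4.1 and 4.2 apply to it.*

**Proof:** The function $\mathcal L$ is nonincreasing, and it is convex by randomization. It tends to zero because $R\to0$. It is positive because $\mathcal L(N)\ge R(\kappa)-\kappa N>0$ for small $\kappa$. At each $N>1$ it therefore has a subgradient $-\kappa<0$, and $\kappa\le\mathcal L(1)/(N-1)\to0$.

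For this cost, $R(\kappa)=\mathcal L(N)+\kappa N$, which proves the claim about optimal policies. It also implies (13). So $\kappa N\sim\frac p{p+2}R$ and $\mathcal L(N)\sim\frac2{p+2}R$. Eliminating $\kappa$ by Theorem 4.3 gives the formula. □

For quadratic loss, $\mathcal L(N)\sim b_2\lambda^2/(4N)$. This is also an asymptotic lower bound for the fixed-budget objective of Ryzhov (2018), with any number of alternatives drawn from a common prior.

## 5 Conclusion

With an unlimited supply of alternatives and a small sampling cost, optimal T&S has a simple form at intermediate sample sizes. Under Assumption 2.1, the output family, the prior and the loss exponent all drop out of the screening decision. What remains is a $z$-test with critical value $2.1241\ldots$, and this test determines the growth exponent of the number of alternatives tried.

Two questions remain open. The first is whether the same constants govern the optimal policy under a budget that holds on every sample path, where the reduction to one alternative is unavailable. The second is how fast the optimal boundary converges, since our compactness argument gives no rate.

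## 6 Appendix: proof of Lemma 3.1

*Part (a).* Let $z$ be bounded. The function $\theta z\sqrt n-n\Lambda(\theta)$ is concave and vanishes at $0$. For large $n$ it is at most $-n\delta_0^2/8$ at $\pm\delta_0$, and hence also outside $I$. So the complement of $I$ contributes an exponentially small amount to $L_n(z)$. The same holds for $L_n(z)\rho_n(z)$, because $\mathbb E|\mu|^p<\infty$.

On $I$, substitute $\theta=h/\sqrt n$. Then

$$
q(h/\sqrt n)\,e^{hz-n\Lambda(h/\sqrt n)}\to q(0)\,e^{hz-h^2/2},
$$

and the left side is at most $Ce^{|hz|-h^2/4}$. Moreover, $\sqrt n\,\mu\to h$ and $|\sqrt n\,\mu|\le2|h|$. Dominated convergence proves (a).

*Part (b).* We use the local limit theorems of Gnedenko and Prokhorov (Ibragimov & Linnik, 1971, Ch. 4). For i.i.d. summands with finite variance, the standardized sum converges to the normal law in total variation if the summands have a density. If they are lattice, the same holds with the normal law rounded to the lattice of maximal span.

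Under $\theta=0$, the law of $Z_m$ given $Z_n=z$ is therefore within $o(1)$ of $\mathcal N(z/\sqrt r,1-1/r)$. Relative to this conditional law, the one under the prior has density $L_m(z')/L_n(z)$ at $z'$. By (a), this ratio converges locally uniformly to $r^{-1/2}e^{(z'^2-z^2)/2}$. Multiplying the $\mathcal N(z/\sqrt r,1-1/r)$ density by this factor gives exactly the $\mathcal N(\sqrt rz,r-1)$ density. This proves convergence in total variation on bounded sets. Since the limit has total mass one, the convergence holds on the whole line.

*Part (c).* Let $X$ be the next output. For bounded $z$,

$$
Z_{n+1}-z=\frac X{\sqrt{n+1}}-\frac z{2n}+O(n^{-2}).
$$

The event $\theta\notin I$ has exponentially small posterior probability, and $\chi$ is bounded, so we may condition on $\theta\in I$. The calculation in (a) then gives

$$
\mathbb EX=\frac{z+o(1)}{\sqrt n},\qquad\mathbb EX^2=1+o(1),\qquad\mathbb E|X|^3=O(1).
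$$

The increment thus has mean $z/(2n)+o(1/n)$, second moment $1/n+o(1/n)$, and third absolute moment $O(n^{-3/2})$. Taylor's formula proves (c).

*Part (d).* Suppose that $z\ge b'$; the other case is symmetric. For large $n$, the event $|Z_{n+1}|\le b$ requires $X\le-\frac12(b'-b)\sqrt n$.

Integrating over $0\le\theta\le n^{-1/2}$ shows that $L_n(z)\ge1/(C\sqrt n)$. The posterior probability of $\theta<-\delta_0$ is therefore at most $C\sqrt n\,e^{-n\delta_0^2/4}$. For $\theta\ge-\delta_0$, stochastic monotonicity bounds the probability of the required event by its probability under $F_{-\delta_0}$. This is $o(1/n)$, because $F_{-\delta_0}$ has finite moments of every order. □
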